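# ON KNAPSACKS, PARTITIONS, AND DYNAMIC PROGRAMMING WITHOUT THE TABLE

Claude

*Autonomous unpublished manuscript*

**Abstract**

The classical algorithms for knapsack problems on trees store at least one vector with an entry for every weight up to the capacity $B$. Algebraic methods avoid this vector, but only when the values are small too. For arbitrary values, the known way to work in storage polynomial in the number $n$ of vertices and in $\log B$ is divide-and-conquer, which takes time $(nB)^{O(\log n)}$. We present a deterministic "dictionary" approach that reduces this time to $(nB)^{O(\log\log n)}$. It solves the Partially Ordered Knapsack problem on arbitrarily directed trees and on graphs of bounded treewidth, the Tree Partition problem, and the knapsack-constrained version of any acyclic additive dynamic program of polynomial size whose solutions have polynomial size. For the first two problems it yields approximation schemes with time $(n/\varepsilon)^{O(\log\log n)}$ and storage logarithmic in $1/\varepsilon$. For bounded treewidth we also give tradeoffs between time and storage. Whether pseudo-polynomial time and polynomial storage can be achieved together remains open.

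## 1. Introduction

Consider an acyclic directed graph on $n$ vertices, each with a non-negative integer weight $w(v)$ and value $p(v)$, and a capacity $B$. The *Partially Ordered Knapsack* problem asks for a most valuable set of vertices that weighs at most $B$ and includes the predecessors of all its members. When the underlying graph is a tree it is called the *Tree Knapsack* problem. In the *Tree Partition* problem the values lie on the edges of an undirected tree, and no vertex weighs more than $B$. We must delete edges of least total value so that every remaining component weighs at most $B$. In both problems $P$ denotes the sum of all values and $P^*$ the optimal value.

Johnson and Niemi [7] gave pseudo-polynomial time algorithms for both tree problems, and pointed to storage as a weakness common to all of them. By discarding and regenerating solution vectors they reduced it from $O(nP^*)$ to $O(P^*\log n)$. Indexing the vectors by weight gives the corresponding bound $O(B\log n)$. Either bound can be exponential in the length of the input. Later work has improved running times, on trees [9] and for the ordinary knapsack problem [18], and has made solutions cheaper to recover [13]. These algorithms still keep an entire vector. We ask how quickly the problems can be solved without one.

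Two methods are available. The first extracts a coefficient from a generating function. It solves Subset Sum in pseudo-polynomial time and very little storage [6,8,11], and it extends to knapsack problems, including those on graphs of bounded treewidth [5,11]. For these, however, its running time is polynomial in the *product* $BP$, and so is exponential when either the weights or the values are long binary numbers. Approximation schemes meet exactly this case, because they may round the values but not the weights.

The second method is Savitch's [16]: halve the instance, try every division of the capacity, and recurse. It allows arbitrary values but takes time $(nB)^{O(\log n)}$. Apart from searches exponential in $n$, we know of no better bound in polynomial storage, even for the ordinary 0-1 knapsack problem. General tradeoffs for path problems [2] also have a logarithmic exponent once the storage is a fixed power, less than one, of the size of the graph.

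Our main contribution is to replace the exponent $\log n$ by $\log\log n$. For Partially Ordered Knapsack on graphs of fixed treewidth, with arbitrary values and any fixed $\delta>0$, the bounds are as follows. Each remains true for arbitrary weights with $P$ in place of $B$.

| Method | Time | Storage |
|---|---|---|
| Stored vectors, as in [7] | $(nB)^{O(1)}$ | $O(B\log n)$ |
| Halving, as in [16] | $(nB)^{O(\log n)}$ | $O(\log n)$ |
| Theorem 2 | $(nB)^{O(\log\log n)}$ | $O(n^{1+\delta}\log B)$ |
| Theorem 6 | $(nB)^{O(\log\log (nB))}$ | $O(n^{\delta}\log^3 B)$ |
| Theorem 7, for $4\le R\le B^{1/6}$ | $B^{O(1)}(nR)^{O(\log\log\min\{n,R\})}$ | $O((B/R)\log n)$ |

The idea is that the table entries used by one optimal solution are strongly correlated. Any collection of its parts is optimal for the collection's total weight, and that total has only $B+1$ possibilities. We deduce that a few parts confine all the others to a short list, which we call a dictionary. The list can be stored, and only $(nB)^{O(1)}$ lists need be tried.

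The argument has two ancestors. The hereditary property of lexicographically least optimal solutions has been used for unbounded knapsack problems by Deng, Mao and Zhong [4]. Our construction of the lists adapts Littlestone's mistake-bound argument [10], in the list form studied in [12], and resembles the container method [1,17].

In Section 2 we develop the dictionary approach for "layered" dynamic programs. Section 3 applies it to trees, to bounded treewidth, and to general dynamic programs. Section 4 treats Tree Partition, Section 5 approximation schemes, and Section 6 the last two lines of the table. Section 7 discusses what remains open.

All our algorithms are deterministic. The input is read-only and the output write-only. Storage is counted in registers, each large enough for an index or for the weight or value of a solution, and arithmetic on registers takes unit time. Logarithms are to base 2, and we assume $n\ge4$ and $B,P\ge2$.

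## 2. Layered Programs and the Dictionary Approach

A *layered program* of height $L\ge2$ has a finite set of *states*, divided into levels $0,\ldots,L$, and a finite set of *rules*. A rule $(g;a,b;w,p)$ builds a state $g$ from two states $a,b$ of the preceding level. It has a non-negative integer weight $w$ and an integer value $p$ of either sign. The *size* of the program is its number of states plus its number of rules.

A *derivation* of a state of level 0 is empty. A derivation of any other state consists of a rule for it, together with derivations of the two states that the rule requires. Its weight and value are the sums over all occurrences of rules. For $0\le t\le B$, let $X[g,t]$ be the greatest value of a derivation of $g$ with weight exactly $t$. A maximum over the empty set is $-\infty$ throughout.

For comparison, consider first the usual recurrence
$$X[g,t]=\max\{p+X[a,t_1]+X[b,t_2]:\ (g;a,b;w,p)\text{ is a rule},\ w+t_1+t_2=t\}.$$
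We can store $B+1$ entries for each state. Alternatively we can evaluate the recurrence recursively, losing a factor polynomial in $B$ and the size at each of the $L$ levels. The dictionary approach loses such a factor only $O(\log L)$ times, because it halves the *range of levels*.

A *letter* of level $i$ is a pair $(g,t)$, where $g$ is a state of level $i$ and $0\le t\le B$. A *dictionary* $D$ of level $i$ is a set of such letters, each with a finite value. A *$D$-derivation* is defined like a derivation, except that it stops at level $i$. There each occurrence of a state $g$ chooses a letter $(g,t)\in D$, which contributes weight $t$ and its assigned value.

For a state $g$ of level at least $i$, let $X_D[g,t]$ be the greatest value of a $D$-derivation of $g$ with weight $t$. Thus $X=X_{D_0}$, where $D_0$ assigns value 0 to the letter $(g,0)$ for each state $g$ of level 0. For a sequence $G=(g_1,\ldots,g_d)$ of states of one level, not necessarily distinct, put
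$$X_D[G,t]=\max\Big\{\sum_{r=1}^d X_D[g_r,t_r]:\ t_1+\cdots+t_d=t\Big\}.$$
For the empty sequence this is 0 when $t=0$ and $-\infty$ otherwise.

If $t\le B$ and $X_D[G,t]$ is finite, choose the lexicographically least vector $(t_1,\ldots,t_d)$ attaining it. We call the sequence of letters $((g_1,t_1),\ldots,(g_d,t_d))$ the *champion* of $(G,t)$, relative to $D$.

**Lemma 1.** *Every subsequence of a champion is a champion.*

*Proof.* Suppose a subsequence is not a champion. Its total weight is at most $B$, so there is a champion with the same states and total weight. Substitute this champion into the same positions of the whole sequence. The total weight is unchanged. Either the value increases, or it stays the same and the weight vector becomes lexicographically smaller. Both are impossible. □

Let $s\ge2$ be an integer at least as large as both the size of the program and $\log(B+1)$. Fix $0<\delta\le1$, let $k$ be the least integer with $s^{\delta k}>B+1$, and put
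$$S=\lceil s^{1+\delta}\rceil,\qquad F=s^k(B+1).$$
With constants depending on $\delta$, we have
$$F<S^k,\qquad s^k\le s(B+1)^{1/\delta},\qquad k=O(\log B)=O(s).\tag{1}$$

Fix a dictionary $D$ and a higher level $m$, and consider the champions of level $m$. Each is determined by its states and its total weight. Hence at most $F$ of them have length $k$, and at most $F$ have length less than $k$.

We classify the sequences of at most $k$ letters of level $m$ as *rich* or *poor*, starting with the longest. A sequence of length $k$ is rich if and only if it is a champion. For a shorter sequence $Y$, let
$$C(Y)=\{z:\ Yz\text{ is rich}\},$$
where $Yz$ is $Y$ followed by the letter $z$. Then $Y$ is rich if and only if $|C(Y)|\ge S$.

A *key* is a champion of length less than $k$ all of whose prefixes are poor. Here the empty sequence and the champion itself count as prefixes. For a key $Y$, the dictionary $E(Y)$ consists of the letters of $Y$ and the letters of $C(Y')$ for all prefixes $Y'$ of $Y$. Every such letter $(g,t)$ occurs in a champion, so we may assign it the finite value $X_D[g,t]$.

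**Lemma 2.** *Each $E(Y)$ has fewer than $kS$ letters. For every champion of level $m$, however long, there is a key $Y$ such that $E(Y)$ contains all its letters.*

*Proof.* A key has at most $k-1$ letters and at most $k$ prefixes, and each prefix $Y'$ has $|C(Y')|\le S-1$. This proves the first assertion.

By backward induction on $d$, a rich sequence of length $d$ is a prefix of at least $S^{k-d}$ champions of length $k$. Since $F<S^k$, the empty sequence is poor, and is therefore a key.

Now read the given champion from left to right, starting with $Y$ empty. If the next letter $z$ belongs to $C(Y)$, leave $Y$ unchanged. Otherwise replace $Y$ by $Yz$. We claim that $Y$ remains a key. When $z$ is appended, $Yz$ is poor because $z\notin C(Y)$. It is a subsequence of the given champion, and hence a champion by Lemma 1. Its length cannot be $k$, since a champion of length $k$ is rich. This proves the claim.

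At the end, each letter read has either been appended to $Y$ or been found in $C(Y')$ for a prefix $Y'$ of $Y$. Thus all the letters belong to $E(Y)$. □

The next lemma says that dictionaries with this covering property can replace the whole table at level $m$.

**Lemma 3.** *Let $D$ have level $i$, and let $i<m<j$. Let $\mathcal E$ be a family of dictionaries of level $m$ in which each letter $(g,t)$ has value $X_D[g,t]$. Suppose that every champion of level $m$ and length at least two has all its letters in some one member of $\mathcal E$. Then for every non-empty sequence $G$ of states of level $j$ and every $t\le B$,*
$$X_D[G,t]=\max_{E\in\mathcal E}X_E[G,t].$$

*Proof.* Each letter of $E$ can be expanded into a $D$-derivation of the same weight and value. Hence the left side is at least the right.

Conversely, take $D$-derivations attaining a finite $X_D[G,t]$. Their occurrences of states at level $m$ form a sequence $G'$ of length at least two. The derivations of these states have some total weight $t'\le t$. Keep all the rules above level $m$, and replace these derivations by the letters of the champion of $(G',t')$. The weight is unchanged and the value does not decrease. All the new letters lie in one $E\in\mathcal E$, so $X_E[G,t]\ge X_D[G,t]$. □

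We can now define a procedure $\mathrm{VALUE}(D,G,t)$ that returns $X_D[G,t]$. Here $D$ is a stored dictionary of level $i$ with at most $kS$ letters, and $G$ is a non-empty sequence of at most $k$ states of level $j>i$.

**(A)** If $j=i+1$, try every way of choosing one rule and two letters of $D$ for each member of $G$. Return the best value among the valid choices of total weight $t$.

**(B)** If $j>i+1$, let $m=\lfloor(i+j)/2\rfloor$. For each key $Y$ of level $m$ in turn, construct and store $E(Y)$, call $\mathrm{VALUE}(E(Y),G,t)$, and erase $E(Y)$. Return the best value obtained.

Note that $E(Y)$ is complete before the call that uses it begins. That call never looks below level $m$.

**Theorem 1.** *For fixed $0<\delta\le1$ and $s$ as above, any entry $X[g,t]$ of a layered program of height $L$ can be computed in time $(sB)^{O(\log L)}$ and storage $O(s^{1+\delta}\log B\log L)$.*

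*Proof.* Level 0 is trivial. Otherwise call $\mathrm{VALUE}(D_0,(g),t)$. By Lemmas 2 and 3 and induction on $j-i$, the answer is correct and no dictionary has more than $kS$ letters. Rule (A) examines at most $(s(kS)^2)^k=s^{O(k)}$ choices, which is $(sB)^{O(1)}$ by (1). It remains to implement (B), which we do in three steps.

*Finding a champion.* Let $G'=(g_1,\ldots,g_d)$ have level $m$, with $d\le k$, and suppose $X_D[G',t']$ is finite. The first weight in its champion is the least $t_1$ for which
$$X_D[g_1,t_1]+X_D[(g_2,\ldots,g_d),t'-t_1]=X_D[G',t'].$$
The remaining weights are found in the same way. This takes $O(kB)$ calls of VALUE between levels $i$ and $m$.

*Listing the champions of length $k$.* Fix an order on the letters. To find the lexicographic successor of a champion, run through the at most $F$ pairs $(G',t')$ with $|G'|=k$, compute their champions, and retain the least one greater than the current one. The entire sorted list can thus be generated, one member at a time, by $O(F^2)$ champion computations and with $O(k)$ registers.

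*Constructing the dictionaries.* Run through the at most $F$ pairs $(G',t')$ with $|G'|<k$. For each resulting champion $Y$, generate the sorted list once. This list gives a depth-first traversal of the tree of prefixes of champions of length $k$. One counter for each depth records the number of rich children seen so far, so on leaving a prefix we know whether it is rich. Sequences absent from the tree are poor.

During the traversal, collect $C(Y')$ for each prefix $Y'$ of $Y$. If one of these sets reaches size $S$, abandon $Y$. Otherwise $Y$ is a key, and fewer than $kS$ further calls supply the values of the letters in $E(Y)$.

An execution of (B) therefore makes $(sB)^{O(1)}$ recursive calls, each spanning at most $\lceil(j-i)/2\rceil$ levels. Apart from those calls it uses $(sB)^{O(1)}$ time and $O(kS)$ registers. The recursion has depth $O(\log L)$, and both bounds follow. □

To construct an optimal derivation, try all rules and divisions of the weight at its root. Use Theorem 1 to find a choice attaining $X[g,t]$, and continue depth-first in the two parts. This requires $O(2^LsB)$ evaluations and $O(L)$ additional registers. In all our applications $L=O(\log n)$, so constructing the solution does not affect the stated bounds.

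## 3. Trees and Other Dynamic Programs

It is convenient to treat the graph problems together. In a *labeling problem*, each vertex of a graph must receive one of $q$ labels. Each vertex has a list of permitted labels, and each edge has a list of permitted pairs of labels. Every entry of these lists has a non-negative integer weight and an integer value. Given $t\le B$, we seek a most valuable permitted labeling of total weight exactly $t$. Trying every $t$ handles the constraint that the weight be at most $B$.

Partially Ordered Knapsack is the case with labels "in" and "out", where no arc may lead from an "out" vertex to an "in" vertex. The directions of the arcs play no other role, so in-trees, out-trees and arbitrarily directed trees are handled alike.

**Theorem 2.** *For fixed $q$ and $\delta>0$, labeling problems on $n$-vertex graphs of fixed treewidth can be solved in time $(nB)^{O(\log\log n)}$ and storage $O(n^{1+\delta}\log B)$. In particular, these bounds hold for Partially Ordered Knapsack on such graphs. For that problem they also hold with $P$ in place of $B$.*

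*Proof.* If $B\ge2^n$, try all $q^n=B^{O(1)}$ labelings. Assume then that $\log B<n$.

For a graph of fixed treewidth, a rooted binary tree decomposition with bounded width, $O(n)$ nodes and height $O(\log n)$ can be found in linear time and storage [3]. Add a new root with an empty bag. Charge each vertex, and each edge, to the highest node whose bag contains it. Let $L$ be one more than the resulting height, and place a node of depth $d$ at level $L-d$.

For each node, create a state for every permitted labeling of its bag. Also create an *idle* state at every level. Above level 0, the idle state has one rule, of weight and value zero, which builds it from two idle states.

A state of a node has one rule for each choice of states of its children that agree with it on shared vertices. An idle state takes the place of a missing child. The weight and value of the rule are the totals for the vertices and edges charged to the node.

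The bags containing a vertex form a connected subtree, and every edge lies in some bag. Derivations of the root state therefore correspond to permitted labelings, with the same weights and values. The program has size $O(n)$ and height $O(\log n)$. Theorem 1, with $\min\{1,\delta/2\}$ in place of $\delta$, gives the bounds.

For the last assertion, use $p(v)$ as the weight and $-w(v)$ as the value. For each $t\le P$ this finds a lightest closed set whose value is exactly $t$. Choose the largest $t$ for which that set fits in the knapsack. □

The tree structure was needed only to obtain a program of logarithmic height, and such a program exists much more generally. A *dynamic program* will mean a finite set of states, one of them the goal, with rules of two kinds. A *terminal rule* derives a state outright, and has a non-negative integer weight and an integer value. A *branching rule* $(g;a,b)$ derives $g$ from $a$ and $b$. We require the dependence among states to be acyclic.

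A derivation is now a binary tree with terminal rules at its leaves, and its weight and value are the sums over the leaves. Size is defined as before. The states describe the problem *without* its knapsack constraint, so they need not record weights.

**Theorem 3.** *Suppose a dynamic program has size $\sigma$, and every derivation of its goal has at most $n$ leaves. A most valuable such derivation of weight at most $B$, if one exists, can be found in time $(\sigma n)^{O(1)}+B^{O(\log\log n)}$ and in storage polynomial in $\sigma$, $n$ and $\log B$.*

*Proof.* If $B\le\sigma n$, ordinary tables suffice. Otherwise we use the depth reduction of [15,19], which we include in the form needed here.

A *piece* of type $[g]$ is a derivation of $g$. A piece of type $[g/h]$ is a derivation of $g$ in which one occurrence of $h$, the *hole*, is left underived. The hole is not counted as a leaf. In particular there is a trivial piece of type $[g/g]$ with no leaves.

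Our layered program has an idle state at level 0 and a copy of every type at each higher level. The rules at level 1 supply the terminal rules and the trivial pieces. All higher rules have weight and value zero. They build

- $[g]$ from $[g/h]$ and $[h]$;
- $[g/h]$ from $[g/c]$ and $[c/h]$;
- for each branching rule $(g;a,b)$, the type $[g]$ from $[a]$ and $[b]$, and the type $[g/h]$ from $[a/h]$ and $[b]$ or from $[a]$ and $[b/h]$.

Every derivation in the new program assembles a piece of the indicated type, weight and value. A piece available at one level is available at all higher levels, by composition with trivial pieces.

We claim that every piece with fewer than $2^r$ leaves is available at level $4r+1$. For $r=0$ the piece is trivial. Let $r\ge1$, put $\lambda=4r-3$, and consider a piece with $\ell$ leaves, where $1\le\ell<2^r$. By induction, pieces with at most $\ell/2$ leaves are available at level $\lambda$.

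Suppose first that there is no hole. If $\ell=1$, the piece is available at level 1. Otherwise choose a lowest node with more than $\ell/2$ leaves below it. Its two subtrees and the part above it each have at most $\ell/2$ leaves. The piece is therefore available at level $\lambda+2$.

If there is a hole, choose its lowest ancestor with more than $\ell/2$ leaves below it. The part above this node, and the child subtree containing the hole, each have at most $\ell/2$ leaves. The other child subtree has no hole, and is available at level $\lambda+2$ by the preceding case. Two more levels assemble the piece, which proves the claim.

Height $4\lceil\log(n+1)\rceil+1$ thus suffices, and the size is $O(\sigma^3\log n)$. Apply Theorem 1 for each $t\le B$. Since $B>\sigma n$, the total time is $B^{O(\log\log n)}$. □

## 4. Partitioning a Tree

Tree Partition has a capacity constraint for every component, so it is not itself a labeling problem. The hybrid algorithm of Johnson and Niemi [7] reduces it to problems with one constraint each, and passes only a single number from each subtree to the later problems.

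**Theorem 4.** *For fixed $\delta>0$, Tree Partition can be solved in time $(nQ)^{O(\log\log n)}$ and storage $O(n^{1+\delta}\log Q)$, where $Q=\min\{B,P\}$.*

*Proof.* Root the tree, and let $P^*(u)$ be the optimum for the subtree rooted at $u$. Once the component $U$ containing $u$ has been chosen, the subtrees hanging from $U$ can be partitioned independently. Hence
$$P^*(u)=\min_U\ \sum_{\substack{v\in U,\ x\notin U\\ x\text{ a child of }v}}\big(p(\{v,x\})+P^*(x)\big),$$
where $U$ ranges over the connected sets in the subtree that contain $u$ and weigh at most $B$.

Given $P^*(x)$ for the proper descendants of $u$, this is a labeling problem. The vertex $u$ must be "in", and a child may be "in" only if its parent is. An edge from an "in" parent to an "out" child incurs the cost displayed above.

If $B\le P$, apply Theorem 2 with the given vertex weights and with the negated costs as values. If $P<B$, use the costs as weights and the negated vertex weights as values, and find the least cost attainable within the capacity. No choice of $U$ costs more than $P$, because the hanging subtrees are disjoint.

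Solve these $n$ problems from the leaves upward, storing only the numbers $P^*(u)$. Then recover an optimal $U$ for the root, and repeat for each subtree hanging from it. At most $2n$ subproblems are solved in all. □

## 5. Approximation Schemes

Rounding the values turns the preceding algorithms into approximation schemes. The weights remain arbitrary and the capacity is respected exactly.

**Theorem 5.** *Fix $\delta>0$. For $0<\varepsilon<1$, a feasible solution with relative error at most $\varepsilon$ can be found in time $(n/\varepsilon)^{O(\log\log n)}$ and storage $O(n^{1+\delta}\log(n/\varepsilon))$, both for Partially Ordered Knapsack on graphs of fixed treewidth and for Tree Partition.*

*Proof.* If $P^*=0$, the empty set solves the knapsack problem, and deleting all edges of value zero solves the partition problem. Keep these as candidates whenever they are feasible.

Next try every positive value $\hat p$ in the input, put $u=\varepsilon\hat p/n$, and solve the rounded instance described below. Return the candidate that is best under the original values. If $P^*>0$, then in one trial $\hat p$ is the largest value occurring in some optimal solution, so that $\hat p\le P^*$. We analyze that trial.

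For the knapsack problem use the values $\lfloor\min\{p(v),\hat p\}/u\rfloor$. The original optimum has rounded value at least $P^*/u-n$. The solution found therefore has true value at least $P^*-nu\ge(1-\varepsilon)P^*$.

For Tree Partition use the values $\min\{\lfloor p(e)/u\rfloor,M\}$, where $M=\lceil n^2/\varepsilon\rceil$. The original optimum has rounded cost at most $(n-1)n/\varepsilon<M$. The solution found thus deletes no edge of rounded value $M$, and its true cost is at most $P^*+nu\le(1+\varepsilon)P^*$.

In every trial the rounded values sum to $O(n^3/\varepsilon)$. Theorems 2 and 4 give the bounds. □

## 6. Further Tradeoffs Between Time and Storage

The storage bound of Theorem 2 improves on $O(B\log n)$ only when $B$ is somewhat larger than $n$. For labeling problems we can lower the dependence on $n$ by applying the dictionary approach to a few levels at a time.

For fixed treewidth, a binary tree decomposition of bounded width and height $O(\log n)$ can be computed in logarithmic space [5]. Using this decomposition in the proof of Theorem 2, we can regenerate any state or rule in polynomial time with $O(1)$ registers.

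Choose an integer $h\ge2$ with $h=O(\log n)$. Add empty bags above the root until $h$ divides $L$, and divide the levels into *bands* of height $h$. A state at the top of a band depends, within that band, only on idle states and on the states of fewer than $2^{h+1}$ nodes. These states and their rules form a layered program of height $h$ and size $O(2^h)$.

The *bottom dictionary* of this small program contains every letter $(g,t)$ at its lowest level for which $X[g,t]$ is finite, with that value. We do not store it. Its entries are computed on demand in the band below, or are immediate if there is no such band.

**Theorem 6.** *For fixed $q$ and $\delta>0$, labeling problems on graphs of fixed treewidth can be solved in time $(nB)^{O(\log\log(nB))}$ and storage $O(n^\delta\log^3B)$.*

*Proof.* Take $h=\max\{2,\lceil(\delta/3)\log n\rceil\}$, so that there are $O(1)$ bands. In each band run VALUE with the parameter $\delta$ of Section 2 equal to 1. Then $s=O(n^{\delta/3}+\log B)$, $S=s^2$ and $k=O(\log B)$.

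Lemmas 1–3 do not restrict the size of $D$, and only rule (A) reads $D$ directly. We modify that rule when $D$ is the bottom dictionary. Try the at most $s^k$ choices of rules. Each leaves a sequence of at most $2k$ bottom states and a weight to be divided among them. Find the best division by halving the sequence and trying every weight for its first half. This takes at most $(2B+2)^{\lceil\log(2k)\rceil}$ evaluations in the band below, and $O(k)$ registers.

One evaluation in a band now takes $(nB)^{O(\log h+\log(2k))}$ steps and calls to the band below, and uses $O(ks^2\log h)$ registers. Nesting a constant number of bands gives the stated bounds. □

At the other extreme, we may be content to divide the storage $O(B\log n)$ by a factor $R$. Computing each vector in $R$ segments, and recomputing the vectors beneath it as needed, multiplies the time by $R^{O(\log n)}=n^{O(\log R)}$. Dictionaries reduce this cost as well, and champions of length two suffice.

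**Theorem 7.** *For fixed $q$ and any integer $R$ with $4\le R\le B^{1/6}$, labeling problems on graphs of fixed treewidth can be solved in time $B^{O(1)}(nR)^{O(\log\log\min\{n,R\})}$ and storage $O((B/R)\log n)$.*

*Proof.* Take $h=\lceil\log\min\{n,R\}\rceil$, and now let $s=O(2^h)=O(R)$ bound just the size of the program within a band. Put $\rho=R^3$. Divide $\{0,\ldots,B\}$ into $\rho$ intervals of length at most $\lceil(B+1)/\rho\rceil$, and let
$$S=s^2\lceil(B+1)/\rho\rceil=O(B/R).$$
Since $\rho^2\le B$, we have $\rho\le S$.

We first replace Lemma 2. Relative to a dictionary $D$, a higher level $m$ of the band has at most $s^2(B+1)\le\rho S$ champions of length two. Sort them lexicographically, and cut the list into at most $\rho$ consecutive blocks of at most $S$ champions. Call a letter *split* if it is the first letter of champions in two different blocks. There are fewer than $\rho$ split letters, since each boundary between blocks splits at most one. For each block, form a dictionary from all letters occurring in that block and all split letters, with their values under $X_D$. It has at most $3S$ letters.

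These dictionaries satisfy the hypothesis of Lemma 3. Indeed, let $z_1\cdots z_d$ be a champion with $d\ge2$. By Lemma 1, every pair $z_az_b$ with $a<b$ is a champion. If $z_1,\ldots,z_{d-1}$ are all split, use the block containing $z_{d-1}z_d$. Otherwise let $z_a$ be the first letter that is not split. All the pairs $z_az_b$ with $b>a$ lie in one block, and the dictionary of that block contains every letter of the champion.

We now use a procedure which, given $D$ of level $i$, a level $j>i$ and one of our intervals $I$, returns $X_D[g,t]$ for all the band's states $g$ at level $j$ and all $t\in I$.

**(A′)** If $j=i+1$, try all rules and all pairs of letters of $D$. If $D$ is the bottom dictionary, load it two intervals at a time, using $O(s\rho^2)$ calls to the band below.

**(B′)** If $j>i+1$, let $m=\lfloor(i+j)/2\rfloor$. Construct the block dictionaries of level $m$ one at a time, call the procedure on each, and take entrywise maxima.

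To implement (B′), note that the champions of length two with total weight in a given interval can be found, with the values of their letters, by trying all pairs of intervals. This takes $2\rho^2$ recursive calls and $O(S)$ registers. A pass through all champions of length two therefore takes $2\rho^3$ calls. One pass produces the next block, by retaining the $S$ least champions beyond the end of the preceding block. Go through the blocks once to record the split letters, and again to construct the dictionaries. Altogether (B′) makes $O(\rho^4)$ recursive calls and uses $O(S)$ registers.

The recursion within a band has depth $O(\log h)$. It makes $R^{O(\log h)}$ calls, counting those to the band below. There are $O((\log n)/h)$ bands, and $R^{(\log n)/h}\le\max\{n,R\}$. The total number of calls is thus $(nR)^{O(\log h)}$, and each does $(nB)^{O(1)}$ work of its own. The storage is
$$O\big(S\log h\cdot(\log n)/h\big)=O\big((B/R)\log n\big).\qquad\square$$

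For example, if $B\ge n^{6\log\log n}$ we may take $R=\lfloor B^{1/(6\log\log n)}\rfloor$. The time is then polynomial in $B$, while the storage is $O(B^{1-1/(6\log\log n)}\log n)$. As in Theorem 2, the results of this section hold for Partially Ordered Knapsack with $P$ in place of $B$.

## 7. Concluding Remarks

We have shown that, for polynomial-size dynamic programs with polynomial-size solutions, a knapsack constraint with arbitrary values can be handled in polynomial storage with an exponent of $O(\log\log n)$ in the running time. The constants in the exponents are large, and we do not propose the algorithms for practical use.

The argument depends on the table index being a *sum*. This is what allows parts scattered throughout a solution to be replaced together, subject only to their states and total weight. Other large tables lack this property. For the longest common subsequence of $d$ strings, for instance, Pilipczuk and Wrochna [14] conjecture that time $n^{f(d)}$ and storage $f(d)n^{O(1)}$ cannot be achieved together for any computable $f$. Our results do not bear on that conjecture.

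We have not obtained pseudo-polynomial time in polynomial storage, and the schemes of Section 5 are accordingly not fully polynomial. Each halving of the range of levels makes a fresh choice among $(sB)^{O(1)}$ dictionaries. To remove the remaining $\log\log n$ by this route, one would have to show that these choices can share their cost. We do not know how to do so even for the ordinary knapsack problem.
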